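\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Split}{\textnormal{\texttt{Split}}}
\newcommand{\Close}{\textnormal{\texttt{Close}}}
\newcommand{\Len}{\textnormal{\texttt{Len}}}
\newcommand{\Pump}{\textnormal{\texttt{Pump}}}
\newcommand{\st}{\operatorname{st}}
\newcommand{\val}[1]{\langle #1\rangle}
\newcommand{\HR}{{}^{*}\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}

\title{Fair Splitting with Length Checks and Pumping\\ Decides Word Equations with Regular Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
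\maketitle

\begin{abstract}
String solvers treat word equations by splitting them, propagating regular constraints to the new variables, and checking lengths. This method need not terminate. Hague, Je\.z, Lin, Markgraf and R\"ummer asked whether propagation could offer a simple alternative to Makanin's algorithm and to recompression, and showed that it stays incomplete even with Nielsen's transformation and a cut rule. We show that splitting with propagation and a length check needs only one further rule to become a decision procedure. The rule discards a branch if erasing some loops from the current automaton runs leaves, by the equations of that branch, a solution of the input. Its soundness is immediate. Our main theorem is that, with this rule, every fair splitting strategy terminates on every system of word equations with regular constraints. The equations may also use reversal and bijective renaming of letters, but the input may not contain length constraints. The resulting proof system is complete and uses no cuts, no compression, and no bound on solutions or on their exponent of periodicity. The termination proof gives no complexity bound. We also show that neither the new rule, nor the length check, nor fairness can be dropped.
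\end{abstract}

\section{Introduction}

Word equations with regular constraints are the core of string solving. Their satisfiability is decidable, by Makanin's algorithm~\cite{makanin,schulz} and by the later methods based on compression~\cite{plandowski,jez}. Solvers do not use these algorithms. They split equations into smaller ones, pass the regular constraints on to the new variables, and abandon a branch when the languages or the lengths conflict~\cite{norn,liang,chainfree,zipt}. Each step is easy to implement and to check. Termination, however, is guaranteed only for fragments, such as chain-free constraints~\cite{chainfree} or, with loop detection, quadratic equations.

Hague, Je\.z, Lin, Markgraf and R\"ummer~\cite{rcp} studied the propagation part of this method, \emph{regular constraint propagation} (RCP), as a proof system. They proved it complete for \emph{orderable} constraints, which include the chain-free ones. They also raised the larger question of whether rules of this kind can refute every unsatisfiable system of word equations with regular constraints, and so replace the complete algorithms by something simple. For RCP with Nielsen's transformation and the Cut rule their answer is negative: these rules cannot refute
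\begin{equation}\label{eq:hard}
 xyxy=yxyx\ \land\ x\in a^+\ \land\ y\in a^*ba^* .
\end{equation}
We give a positive answer for a calculus with four rules.

\paragraph{Contributions.}
Three of our rules are standard. \Split{} divides an equation at a chosen variable boundary and propagates the regular constraints. \Close{} detects conflicting languages, and \Len{} detects conflicting lengths. The fourth rule, \Pump, closes a branch when erasing some loops from the automaton runs provably leaves a solution of the input. Such a branch cannot contain a shortest solution.

Our \textbf{first contribution} is a termination theorem (Theorem~\ref{thm:main}): if every variable boundary is eventually treated, then no branch can avoid both \Len{} and \Pump{} forever. Hence every fair strategy decides word equations with regular constraints, and every unsatisfiable instance has a refutation (Corollary~\ref{cor:decide}). Apart from fairness, a solver remains free in its choice of splits.

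Our \textbf{second contribution} concerns string functions. The same proof covers equations with reversal and bijective renamings of letters, such as the reverse complement of a DNA string. Other functions are allowed if RCP can eliminate them as it does for orderable constraints (Corollary~\ref{cor:orderable}). Length constraints in the input are not covered.

Our \textbf{third contribution} is that the ingredients are needed (Theorem~\ref{thm:lower}). The calculus is incomplete without \Pump{} and incomplete without \Len, and an unfair strategy can diverge with all four rules.

Decidability itself is not new, even with reversal and renamings~\cite{dgh,dg,de}. The closest earlier procedure is that of Dahmani and Guirardel~\cite{dg}. It prunes a similar search tree, but it does so with Rips moves and a bound on the exponent of periodicity. What is new here is that erasing loops suffices. We obtain no bound on the size of proofs, and we have not implemented the calculus.

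\paragraph{Organization.}
Section~\ref{sec:example} refutes~\eqref{eq:hard}. Section~\ref{sec:system} defines the proof system, and Section~\ref{sec:complete} proves termination and completeness. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} concludes.

\section{Motivating Example}\label{sec:example}

Represent the regular constraints of~\eqref{eq:hard} by the automata
\[
 A_x:\ p_0\xrightarrow{a}p_1\xrightarrow{a}p_1,
 \qquad
 A_y:\ q_0\xrightarrow{a}q_0\xrightarrow{b}q_1\xrightarrow{a}q_1,
\]
with initial states $p_0,q_0$ and final states $p_1,q_1$. We first ask where the middle of $xyxy$ falls in $yxyx$. Every answer other than the middle contradicts the lengths. This leaves two copies of $xy=yx$. In the first copy we ask where the end of the left-hand $x$ falls in $yx$.
\begin{itemize}
\item It falls between $y$ and $x$. Then $x=y$, and the two languages are disjoint.
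\item It falls inside $x=x_1x_2$. Then $y=x_2$, but $x_2$ contains no $b$.
\item It falls inside $y=y_1y_2$. Then $x=y_1$ and $y_1y_2=y_2x$. If $A_y$ is in state $q_1$ after $y_1$, then $x=y_1$ is again a conflict.
\end{itemize}
In the one remaining case, $y_1$ labels a loop at $q_0$. Erasing it replaces $y$ by $y_2$, which $A_y$ still accepts. The equations of the branch give $xy_2=y_1y_2=y_2x$, and therefore $xy_2xy_2=y_2xy_2x$. So every solution on this branch yields a shorter solution of~\eqref{eq:hard}. No branch contains a shortest solution, and~\eqref{eq:hard} is unsatisfiable.

In general, several loops in several variables have to be erased together, and the erased words need not be powers of one word.

\section{Splitting and Pumping as a Proof System}\label{sec:system}

\subsection{String Constraint Fragment}

Let $\Sigma$ be a finite alphabet. A \emph{symmetry} is a pair consisting of a permutation of $\Sigma$ and a sign. It acts on a word by permuting the letters and, if the sign is negative, reversing the word. We fix a group $G$ of symmetries, which is necessarily finite. Ordinary word equations are the case $G=\{1\}$.

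A \emph{literal} is an expression $g(y)$ with $g\in G$ and $y$ a variable; we write $y$ for $1(y)$. A \emph{term} is a word of literals. The group acts on terms by $g(h(y))=(gh)(y)$, with $g(uv)=g(u)g(v)$ for positive $g$ and $g(uv)=g(v)g(u)$ for negative $g$. Substitutions commute with this action.

A \emph{word constraint} is a conjunction of regular constraints and of equations between concatenations of literals and constant words. We work with the normal form
\[
 \psi\ =\ \bigwedge_{j=1}^{m} U_j=V_j\ \land\ \bigwedge_{x\in X}x\in L(A_x).
\]
Here $m\ge1$, the terms $U_j,V_j$ are non-empty, and every $x\in X$ occurs in one of them. Each $A_x$ is a nondeterministic finite automaton without $\varepsilon$-transitions, with one initial state and one final state, and these two states differ. In particular, variables denote non-empty words.

Every word constraint reduces to a finite disjunction of such formulas. Replace constants by variables with singleton languages, and intersect the languages of each variable. Then guess which variables are empty and remove them. Equations with an empty side and variables outside all equations are decided directly.

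\subsection{The Proof System}

A sequent records how the variables and the equations of $\psi$ have been divided so far.

\begin{definition}
A \emph{sequent} $N$ for $\psi$ consists of the following data.
\begin{enumerate}
\item For each $x\in X$, a \emph{run} $q_0\,y_1\,q_1\cdots y_k\,q_k$. The $q_i$ are states of $A_x$, with $q_0$ initial and $q_k$ final. The $y_i$ are variables, called \emph{pieces}, and no piece appears twice in the runs. We put $\sigma(x)=y_1\cdots y_k$.
\item For each $j$, factorizations $\sigma(U_j)=u_1\cdots u_e$ and $\sigma(V_j)=v_1\cdots v_e$ into equally many non-empty terms.
\end{enumerate}
The \emph{equations of $N$} are all the $u_i=v_i$. Its \emph{regular constraints} say that each piece $y_i$ is a non-empty word leading from $q_{i-1}$ to $q_i$. A \emph{model} of $N$ assigns words to the pieces so that all of these hold.
\end{definition}

Through $\sigma$, every model induces a solution of $\psi$. The \emph{root} $N_0$ has $\sigma(x)=x$ and the equations $U_j=V_j$, so its models are the solutions of $\psi$.

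A \emph{boundary} is a position in some $\sigma(U_j)$ or $\sigma(V_j)$ between two literals or at an end. It is \emph{aligned} if it is an end of one of the factors $u_i$ or $v_i$ of that side. A \emph{unit equation} has one literal on each side. A sequent is \emph{solved} if all its equations are unit equations, that is, if all boundaries are aligned.

A \emph{length solution} gives each piece $y$ a positive integer, shared by all literals $g(y)$, so that the two sides of each equation of $N$ have the same total. A \emph{loop} is a non-empty factor $y_{i+1}\cdots y_{i'}$ of some $\sigma(x)$ with $q_i=q_{i'}$. Finally, $\equiv_N$ is the congruence on terms generated by the pairs $(g(u),g(v))$, where $u=v$ is an equation of $N$ and $g\in G$.

\begin{figure}[t]
\hrule\medskip
\begin{description}
\item[{[\Split]}] Choose an unaligned boundary. It divides one side of an equation, say $u'u''=v$; the other side is treated symmetrically. There are two kinds of premises.
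\begin{enumerate}
\item[(a)] For each factorization $v=v'v''$ into non-empty terms, replace the equation by $u'=v'$ and $u''=v''$.
\item[(b)] For each factorization $v=v'\,g(y)\,v''$ and each state $q$ of the automaton whose run contains $y$, take fresh pieces $y',y''$ and write $g(y'y'')=l_1l_2$ with literals $l_1,l_2$. Replace the equation by $u'=v'l_1$ and $u''=l_2v''$. Then replace $y$ by $y'\,q\,y''$ in its run and by $y'y''$ in all equations.
\end{enumerate}
\item[{[\Close]}] Close $N$ if its unit equations and regular constraints are jointly unsatisfiable.
\item[{[\Len]}] Close $N$ if it has no length solution.
\item[{[\Pump]}] Close $N$ if erasing one or more pairwise disjoint loops turns $\sigma$ into a substitution $\theta$ with $\theta(U_j)\equiv_N\theta(V_j)$ for all $j$.
\end{description}
\hrule
\caption{The proof rules, applied to a sequent $N$.}\label{fig:rules}
\end{figure}

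The rules are given in Figure~\ref{fig:rules}. A \emph{proof} of the unsatisfiability of $\psi$ is a finite tree with root $N_0$, whose inner nodes are expanded by \Split{} and whose leaves are closed by the other rules.

\Split{} is the usual splitting rule, as in~\cite{norn,chainfree}. Guessing $q$ is backward propagation through $y=y'y''$. For $G=\{1\}$, \Close{} intersects the languages of pieces linked by unit equations. \Pump{} is of a different nature: it does not assert that $N$ has no model, only that no model induces a shortest solution.

\begin{lemma}[Soundness]\label{lem:sound}
If $\psi$ has a proof, then $\psi$ is unsatisfiable.
\end{lemma}
\begin{proof}
Otherwise take a solution of least total length. A model of a sequent yields a model of some premise of \Split{} that induces the same solution. To find it, locate the chosen boundary on the other side of its equation, and read off $q$ from a path of the automaton. So some leaf has a model inducing our solution. That leaf cannot be closed by \Close{} or \Len. If it is closed by \Pump, evaluate $\theta$ in the model. Congruent terms have equal values, and erasing loops preserves acceptance. We obtain a shorter solution, a contradiction.
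\end{proof}

\begin{lemma}\label{lem:effective}
It is decidable whether \Len{} or \Close{} applies. If \Len{} does not apply, it is decidable whether \Pump{} applies.
\end{lemma}
\begin{proof}
The length equations are homogeneous, so \Len{} is a linear programming problem. Given a length solution, congruent terms have equal length. Hence the classes of $\equiv_N$ are finite and computable, and we can try all $\theta$.

For \Close, treat each connected component of the unit equations separately, and express all its pieces as images of one piece $y$. What remains is a regular constraint on $y$, together with $g(y)=y$ for all $g$ in a subgroup $K\le G$. The positive elements of $K$ only restrict the alphabet. If $K$ also has a negative element $g$, we need an accepted word $w\,c\,g(w)$ over the restricted alphabet, where $c$ is empty or a letter fixed by $g$. This is a reachability question on pairs of states.
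\end{proof}

\section{Completeness and Decidability}\label{sec:complete}

A \emph{branch} is a sequence $N_0,N_1,\dots$ that starts at the root, in which each sequent is a premise of \Split{} applied to the one before. Boundaries persist along a branch, and aligned boundaries stay aligned. An infinite branch is \emph{fair} if every boundary of every $N_i$ is eventually aligned. A strategy for choosing boundaries is fair if all its infinite branches are. For example, always choosing an oldest unaligned boundary is fair.

\begin{theorem}\label{thm:main}
Let $\psi$ be a word constraint in normal form. Every fair infinite branch contains a sequent to which \Len{} or \Pump{} applies.
\end{theorem}

The proof search handles a sequent as follows. It closes the sequent if \Len{} or \Close{} applies. Otherwise, if the sequent is solved, it reports that $\psi$ is satisfiable. Otherwise it applies \Pump{} if possible, and \Split{} if not.

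\begin{corollary}\label{cor:decide}
With any fair strategy, the proof search terminates on every word constraint in normal form and decides its satisfiability. In particular, every unsatisfiable one has a proof using \Split, \Close, \Len{} and \Pump.
\end{corollary}
\begin{proof}
The search is effective by Lemma~\ref{lem:effective}. Its tree is finitely branching and, by Theorem~\ref{thm:main}, has no infinite branch. So it is finite. A solved sequent to which \Close{} does not apply has a model. If the search meets no such sequent, its tree is a proof, and Lemma~\ref{lem:sound} applies.
\end{proof}

To prove Theorem~\ref{thm:main}, we draw the equations to scale and pass to a limit along the branch. There are two cases. If a substantial part of the picture has arbitrarily small periods, a linear system tells us how many periods to erase from each variable. Otherwise we divide the picture into more and more blocks of boundedly many kinds. Higman's lemma then embeds one division into another, and we erase the surplus blocks.

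\subsection{Layouts}

Let $N$ be a sequent on a branch, with a length solution $\ell$. Write $\ell_x$ for the length of $\sigma(x)$, and $\lambda$ for the sum of the lengths of the $\sigma(U_j)$. The \emph{track} of the $j$th equation is the real interval that starts at $2j\lambda$ and is as long as $\sigma(U_j)$. We write both sides of the equation along the track, so that each boundary gets an integer coordinate.

An \emph{occurrence} $o$ of $x$ is a place in some $U_j$ or $V_j$ that holds a literal $g_o(x)$. It covers a closed interval $I_o$ of the track. Let $\iota_o\colon[0,\ell_x]\to I_o$ be the isometry that is increasing for positive $g_o$ and decreasing for negative $g_o$. The endpoints of the intervals $I_o$ are the \emph{anchors}. We write $n$ for the number of occurrences. There are at most $n$ anchors and at most $n$ tracks.

Two occurrences $o,o'$ of the same variable give a \emph{move} $\iota_{o'}\iota_o^{-1}\colon I_o\to I_{o'}$ with \emph{twist} $g_{o'}g_o^{-1}$. The inverse of a move is a move. A \emph{route} is a finite sequence of moves. We identify it with the composite partial isometry, and its twist is the product of the twists. The empty route is the identity, defined everywhere. A route is increasing exactly when its twist is positive.

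\begin{lemma}\label{lem:minimal}
Suppose that $\ell$ minimizes $\lambda$. Then every non-empty set $O$ of integer points of the tracks that is closed under moves contains an anchor.
\end{lemma}
\begin{proof}
First, every boundary can be reached from an anchor by a route. This follows by induction along the branch, since $\ell$ induces length solutions of the earlier sequents with the same tracks and moves. At the root, all boundaries are anchors. When a piece is divided, one of the new boundaries has the coordinate of the chosen old boundary, and the others are its images under moves.

Suppose that $O$ contains no anchor. Then it contains no boundary. All copies of a piece $y$ are related by moves, so they contain the same number $\nu(y)$ of points of $O$. These points are interior, so $\nu(y)<\ell(y)$. The two sides of an equation of $N$ cover the same interval and hence contain equally many points of $O$. Thus $\ell-\nu$ is a length solution with smaller $\lambda$.
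\end{proof}

\subsection{The Limit of a Branch}

From now on, fix a fair infinite branch to which \Len{} never applies. For each $N_i$ choose a length solution whose total $\lambda_i$ is least. Each split adds an equation, so $\lambda_i\ge i$. Divide all coordinates of the $i$th layout by $\lambda_i$. The tracks now have total length $1$, and the $j$th starts at $2j$.

Fix a non-principal ultrafilter on $\mathbb N$, and let $\HR$ be the ordered field of real sequences modulo this ultrafilter. A finite Boolean combination of equalities and inequalities holds in $\HR$ exactly when the set of indices at which it holds belongs to the ultrafilter. An element $t$ that is bounded by a real number is infinitely close to a unique real $\st(t)$. We call $t$ \emph{appreciable} if $\st(t)>0$. The words ``finite'' and ``integer'' keep their ordinary meaning. In particular, routes have ordinary finite length.

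The sequences of coordinates define a layout over $\HR$, with lengths $\ell_x$, tracks, anchors, maps $\iota_o$ and moves. A boundary of $N_i$ has a coordinate in every later layout, and hence one in $\HR$. Let $D$ be the set of all these coordinates. Similarly, let $D_x\subseteq[0,\ell_x]$ be the set of offsets of the ends of all pieces that ever appear in $\sigma(x)$. Each $s\in D_x$ carries a state $\rho_x(s)$, read from the run of $x$.

Let $\M_i$ be the monoid of terms over the pieces of $N_i$ modulo $\equiv_{N_i}$. After substitution, every equation of $N_i$ is an equation of $N_{i+1}$ or a product of two. So we have morphisms $\M_i\to\M_{i+1}$ that respect the action of $G$. Let $\M$ be their direct limit. Two terms are equal in $\M$ exactly when they become congruent at some stage.

A \emph{segment} is an interval $[p,q]$ of a track with $p,q\in D$. By fairness, $p$ and $q$ are eventually aligned boundaries on both sides of their equation. The two terms between them are then congruent. Their common class $\val{[p,q]}\in\M$ is the \emph{value} of the segment. For an interval $J$ with endpoints in $D_x$, let $\val{J}_x$ be the class of the corresponding factor of $\sigma(x)$. For each occurrence $o$ of $x$ we have
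\begin{equation}\label{eq:basic}
 D\cap I_o=\iota_o(D_x),\qquad
 \val{\iota_o(J)}=g_o\val{J}_x,\qquad
 \val{[p,q]}\,\val{[q,q']}=\val{[p,q']}.
\end{equation}
The first identity also uses fairness. It follows that routes preserve $D$, and that a route with twist $g$ applies $g$ to the value of every segment in its domain.

Two intervals \emph{overlap} if they share more than one point. An \emph{erasure} selects, for each $x$, finitely many non-overlapping intervals $[s,s']$ with $s<s'$ in $D_x$ and $\rho_x(s)=\rho_x(s')$. At least one interval must be selected overall. On each side of each equation, remove the images of these intervals under the maps $\iota_o$ of that side, and multiply the values of the remaining segments from left to right. The erasure is \emph{valid} if, for each equation, the two products agree.

\begin{lemma}\label{lem:erasure}
If there is a valid erasure, then \Pump{} applies to some $N_i$.
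\end{lemma}
\begin{proof}
For large $i$, the selected intervals are disjoint loops of $N_i$. Let $\theta$ be the result of erasing them. By~\eqref{eq:basic}, the two products for the $j$th equation are the classes of $\theta(U_j)$ and $\theta(V_j)$ in $\M$. These $m$ equalities hold at some finite stage.
\end{proof}

\subsection{Periodic Segments}

Let $t>0$ in $\HR$. A segment $R$ is \emph{$t$-periodic} if two conditions hold:
\begin{itemize}
\item whenever $p,p+t\in R$, we have $p\in D$ if and only if $p+t\in D$;
\item whenever a segment $J$ and its shift $J+t$ lie in $R$, they have the same value.
\end{itemize}
The monoid $\M$ need not be free, so we verify the properties that we use. Part~(d) is a form of the Fine--Wilf argument.

\begin{lemma}\label{lem:periodic}\leavevmode
\begin{enumerate}
\item[(a)] Subsegments of a $t$-periodic segment, and their images under moves, are $t$-periodic.
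\item[(b)] If two $t$-periodic segments share an interval of length $t$, their union is $t$-periodic.
\item[(c)] If a route with twist $1$ maps an interval $J$ onto $J+t$, where $0<t\le|J|$, then $J\cup(J+t)$ lies in a $t$-periodic segment.
\item[(d)] Let $R$ be $t$-periodic with $t$ appreciable. If $R$ contains a $t'$-periodic segment of length at least $t+t'$, then $R$ is $t'$-periodic.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The claim for subsegments is immediate. A move preserves $D$, turns the shift by $t$ into the shift by $\pm t$, and applies the same symmetry to all values.

(b) We may assume that the segments are $[a,b]$ and $[a',b']$ with $a\le a'\le b-t$ and $b\le b'$. Then $[a,b'-t]$ is the union of $[a,a']\subseteq[a,b-t]$ and $[a',b'-t]$. This gives the first condition. For the second, divide $J$ at $a'\in D$ if necessary.

(c) The route is not empty, so its domain is a closed interval $[a,b]\supseteq J$ of a track. An initial part of the route sends $a$ to an anchor, and likewise $b$. Hence $a,b\in D$. The route preserves $D$ and all values, so $[a,b+t]$ is a $t$-periodic segment.

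(d) Let $R=[a,b]$, and let $[a',b']$ be the $t'$-periodic segment. The segment $[a'+t,\min(b'+t,b)]$ is the shift by $t$ of a subsegment of $[a',b']$. This shift preserves $D$ and values, so the shifted segment is $t'$-periodic. It shares an interval of length $t'$ with $[a',b']$. By~(b), we can therefore extend $[a',b']$ to the right by $t$, or up to $b$. The same works on the left. As $t$ is appreciable, finitely many extensions exhaust $R$.
\end{proof}

We say that the limit \emph{has small periods} if there are positive $t_1,t_2,\dots$ with $\st(t_k)\to0$ and a segment of appreciable length that is $t_k$-periodic for all $k$. The sequence may be constant and infinitesimal.

\subsection{Limits with Small Periods}

\begin{lemma}\label{lem:small}
If the limit has small periods, there is a valid erasure.
\end{lemma}
\begin{proof}
Call a segment \emph{fine} if it is $t_k$-periodic for all but finitely many $k$. For an interval $J=[a,b]$, let $J^\circ$ be the real open interval $(\st(a),\st(b))$. Let $W\subseteq\mathbb R$ be the union of the $R^\circ$ over all fine segments $R$. This set is open, bounded and non-empty. We need two facts about it.

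First, if $R,R'$ are fine and $R^\circ$ meets $R'^\circ$, then $R\cup R'$ is fine by Lemma~\ref{lem:periodic}(b). By compactness, every compact interval in $W$ lies in $R^\circ$ for a single fine segment $R$.

Second, let $\bar\iota_o$ be the real isometry induced by $\iota_o$. The set $W_x=\bar\iota_o^{-1}(W\cap I_o^\circ)$ does not depend on the occurrence $o$ of $x$. Indeed, if $R$ is fine and $R^\circ$ meets $I_o^\circ$, then $R\cap I_o$ and its images under the moves from $I_o$ are fine by Lemma~\ref{lem:periodic}(a).

\smallskip\noindent\emph{How much to erase.}
Only finitely many connected components $Z$ of $W$ contain the standard part of an anchor. Choose a real $\epsilon>0$ below the lengths of all non-empty sets $Z\cap I_o^\circ$ for these components, and below the length of some component of $W$. Let $\Z$ and $\Z_x$ be the sets of components of $W$ and of $W_x$ that have length at least $\epsilon$. These sets are finite, and $\Z\neq\emptyset$.

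For an occurrence $o$ of $x$, the sets $\bar\iota_o(C)$ with $C\in\Z_x$ are exactly the non-empty sets $Z\cap I_o^\circ$ with $Z\in\Z$. To see this, let $Z$ be any component of $W$ that meets $I_o^\circ$. If $Z$ contains the standard part of an anchor, then both $Z$ and $Z\cap I_o^\circ$ are longer than $\epsilon$. Otherwise $Z=Z\cap I_o^\circ$. We write $Z(o,C)$ for the member of $\Z$ that contains $\bar\iota_o(C)$.

Take an unknown $\delta_C$ for each $C$ in the disjoint union of the $\Z_x$. For each $Z\in\Z$, impose the equation
\begin{equation}\label{eq:balance}
 \sum_{\substack{(o,C):\ Z(o,C)=Z\\ o\text{ on the left side}}}\delta_C
 \ =\
 \sum_{\substack{(o,C):\ Z(o,C)=Z\\ o\text{ on the right side}}}\delta_C .
\end{equation}
Taking $\delta_C$ to be the length of $C$ makes both sums equal to the length of $Z$. So this finite homogeneous system with integer coefficients has a positive real solution. It therefore has a positive integer solution $(\delta_C)$, which we fix.

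\smallskip\noindent\emph{Where to erase.}
For each $Z\in\Z$, choose a fine segment $R_Z$ such that $R_Z^\circ$ contains the midpoints of all $\bar\iota_o(C)$ with $Z(o,C)=Z$. Then $R_Z^\circ\subseteq Z$, so two of these segments overlap at most infinitesimally. If they do, shorten the left one so that it ends where the right one begins. The segments stay fine, the sets $R_Z^\circ$ do not change, and there are no overlaps left. For $C\in\Z_x$, put
\[
 R_C=\bigcap_{o}\ \iota_o^{-1}\bigl(R_{Z(o,C)}\cap I_o\bigr),
\]
where $o$ ranges over the occurrences of $x$. This interval has endpoints in $D_x$. Its length is appreciable, since $R_C^\circ$ contains the midpoint of $C$. For distinct $C\in\Z_x$ the components $Z(o,C)$ are distinct, so the intervals $R_C$ do not overlap.

Let $\kappa$ bound the number of states of each $A_x$. Take $t=t_k$ with $k$ so large that every $R_Z$ is $t$-periodic and every $R_C$ has length at least $\kappa^2\kappa!\,\delta_Ct$. Starting at the left end of $R_C$, take $\kappa^2\kappa!\,\delta_C$ steps of length $t$. By periodicity, all points visited lie in $D_x$. Arrange the steps into $\kappa\cdot\kappa!\,\delta_C$ groups of $\kappa$ consecutive steps. In each group a state repeats, which gives a loop of between $1$ and $\kappa$ steps. Some number $e$ of steps arises in at least $\kappa!\,\delta_C$ groups. Select $\kappa!\,\delta_C/e$ of these loops. They do not overlap, and their total length is $\kappa!\,\delta_Ct$. Doing this for all $C$ defines an erasure.

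\smallskip\noindent\emph{Validity.}
Every removed interval lies in some $R_Z=[a,b]$, and its length is an integer multiple of $t$. By~\eqref{eq:balance}, the two sides lose the same total length $dt$ from $R_Z$. On either side, slide each remaining segment of $R_Z$ to the left, in steps of $t$, until the gaps are closed. By periodicity its value does not change. So on both sides what remains of $R_Z$ has the product $\val{[a,b-dt]}$. Nothing is removed outside the segments $R_Z$, so the erasure is valid.
\end{proof}

\subsection{Limits without Small Periods}

In this subsection we assume that the limit does not have small periods. For a point $p$ of a track and a real $r>0$, let
\[
 O(p,r)=\{f(p) : f\text{ is a route defined on all of }[p-r,p+r]\}.
\]
This set contains $p$, and it can only grow when $r$ decreases. It is \emph{sparse} if every closed interval of length $r/2$ contains at most $|G|$ of its points.

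\begin{lemma}\label{lem:sparse}
For every $p$ and every real $r_0>0$, there is a real $r$ with $0<r\le r_0$ such that $O(p,r)$ is sparse. In particular, $O(p,r_0)$ is finite.
\end{lemma}
\begin{proof}
Suppose not, and put $r_k=2^{-k}r_0$. For each $k$, some $|G|+1$ points of $O(p,r_k)$ lie in an interval of length $r_k/2$. Two of them are reached by routes $f,f'$ with the same twist. Let $t_k$ be their distance, so that $0<t_k\le r_k/2$. The two routes have the same orientation. After exchanging them if necessary, $f'(s)=f(s+t_k)$ for all $s\in[p-r_k,p+r_k-t_k]$. Hence the route $f^{-1}f'$ has twist $1$ and shifts this interval by $t_k$. By Lemma~\ref{lem:periodic}(c), the interval $[p-r_k,p+r_k]$ lies in a $t_k$-periodic segment $R_k$.

If some $t_k$ is infinitesimal, then $R_k$ shows that the limit has small periods. So all $t_k$ are appreciable. The segment $R_0\cap R_{k+1}$ is $t_{k+1}$-periodic and has length at least $2r_{k+1}=r_k\ge t_k+t_{k+1}$. By Lemma~\ref{lem:periodic}(d) and induction, $R_0$ is $t_k$-periodic for every $k$. Again the limit has small periods, a contradiction.

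A sparse set is finite because finitely many intervals of length $r/2$ cover the tracks. The last claim follows from $O(p,r_0)\subseteq O(p,r)$.
\end{proof}

\begin{lemma}\label{lem:large}
For some anchor $c$, the size of $O(c,r)$ is unbounded as $r\to0$.
\end{lemma}
\begin{proof}
Otherwise the union $F$ of the sets $O(c,r)$, over all anchors $c$ and all real $r>0$, is finite. It contains the anchors. Moreover, if $s\in F\cap I_o$ is at appreciable distance from both ends of $I_o$, then every move from $I_o$ sends $s$ into $F$.

Some track has appreciable length, and $\lambda_i\to\infty$. So we can choose a point $p$ of a track that comes from integer points of the unscaled layouts and satisfies $\st(p)\notin\st(F)$. Fix a real $r>0$ smaller than the distance from $\st(p)$ to $\st(F)$. Call a point \emph{far} if its standard part has distance greater than $r$ from $\st(F)$.

Let $q\in I_o$ be far, and let $f\colon I_o\to I_{o'}$ be a move. The ends of $I_o$ lie in $F$, so $\st(q)$ has distance greater than $r$ from their standard parts. Hence $f$ is defined on $[q-r,q+r]$. We claim that $f(q)$ is far. Otherwise some $s\in F$ satisfies $|\st(s)-\st(f(q))|\le r$. Then $s$ lies in $I_{o'}$, at appreciable distance from its ends. So $f^{-1}(s)\in F$, which contradicts the fact that $q$ is far.

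Thus $O(p,r)$ consists of far points and is closed under all moves. It contains no anchor, and it is finite by Lemma~\ref{lem:sparse}. Its points come from integer points, because moves preserve integrality. For a finite list of points, lying on the tracks, being closed under moves and avoiding the anchors is a finite Boolean combination of equalities and inequalities. It therefore holds in the $i$th layout for some $i$. This contradicts Lemma~\ref{lem:minimal}.
\end{proof}

We use Higman's lemma~\cite{higman} in the following form. Consider an infinite sequence of tuples of words over a finite alphabet, all tuples having the same number of components. Then there are two tuples such that each component of the earlier one is a scattered subword of the corresponding component of the later one.

\begin{lemma}\label{lem:nosmall}
If the limit does not have small periods, there is a valid erasure.
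\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:sparse} and~\ref{lem:large}, there are arbitrarily large sparse sets $S=O(c,r)$ with $c$ an anchor. Consider one of them. It lies in $D$, so it divides the tracks into finitely many segments of positive length, which we call \emph{blocks}. For a variable $x$, the set
\[
 B_x=\{s : r\le s\le\ell_x-r\text{ and }\iota_o(s)\in S\}
\]
does not depend on the occurrence $o$ of $x$, by the definition of $O(c,r)$. If $B_x\neq\emptyset$, the \emph{core} of $o$ is $\iota_o([\min B_x,\max B_x])$. A core is a single point or a union of blocks. The move from $I_o$ to $I_{o'}$ maps the blocks in the core of $o$ onto those in the core of $o'$. A block is \emph{loose} if, for at least one side of its equation, it lies in no core of that side.

\smallskip\noindent\emph{Few blocks are loose.}
Let $p$ be the left end of a loose block. Suppose that $p$ has distance at least $r$ from all anchors. Then $p\in S$, and $p$ lies in a core on each side. One of these cores does not contain the block, so $p$ is its right end. This accounts for at most $n$ blocks. Any other $p$ is the left end of a track, or a point of $S$ within distance $r$ of an anchor. By sparseness there are at most $n+4|G|n$ such points. In total, at most $6|G|n$ blocks are loose.

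\smallskip\noindent\emph{Blocks have few values.}
We claim that, up to the action of $G$, every block has the value of a loose block or of a block with endpoint $c$. Take a block that is not loose. It has an endpoint $p\in S$, and some route defined on $[p-r,p+r]$ sends $p$ to $c$. We use induction on the length of this route. If it is empty, then $p=c$. Otherwise let its first move start from $I_o$. The point $p$ is interior to $I_o$, so the block overlaps $I_o$. As the block is not loose, it lies in the core of $o$. Its image under the move is a block with the same value up to $G$. That block is loose, or the induction hypothesis applies to it. This proves the claim.

Let $\Gamma\subseteq\M$ be the set of all $g\val{b}$ with $g\in G$ and $b$ a block. By the claim, $|\Gamma|\le|G|(6|G|n+2)$.

\smallskip\noindent\emph{Shapes.}
Regard $\Gamma$ as an alphabet. The group $G$ acts on $\Gamma^*$ letter by letter, and negative elements also reverse the word. If $B_x=\{s_0<\dots<s_k\}$, define
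\[
 \beta_x=\val{[s_0,s_1]}_x\cdots\val{[s_{k-1},s_k]}_x\ \in\ \Gamma^* .
\]
Let $\hat\beta_x$ be the same word with its $i$th letter annotated by the pair of states $(\rho_x(s_{i-1}),\rho_x(s_i))$. By~\eqref{eq:basic}, the blocks in the core of $o$ spell $g_o(\beta_x)$.

The blocks of a whole track also spell a word over $\Gamma$. Each side of the equation factorizes this word as
\begin{equation}\label{eq:shape}
 \gamma_0\ g_1(\beta_{x_1})\ \gamma_1\ \cdots\ g_e(\beta_{x_e})\ \gamma_e ,
\end{equation}
where $g_1(x_1),\dots,g_e(x_e)$ are the literals of that side that have cores. The words $\gamma_i$ are spelled by loose blocks, so their lengths are bounded.

The \emph{shape} of $S$ consists of the set $\Gamma$ with its $G$-action, the set of variables with $B_x\neq\emptyset$, the states at $\min B_x$ and $\max B_x$ for these variables, and the words $\gamma_i$ of all sides. Up to renaming of letters, there are finitely many shapes.

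\smallskip\noindent\emph{The erasure.}
Take an infinite sequence of sparse sets that have the same shape and strictly increasing numbers of blocks, and identify their alphabets. By Higman's lemma, it contains a set $S$ and a later set $S'$ such that each $\hat\beta_x$ is a scattered subword of the corresponding word $\hat\beta'_x$ of $S'$. Fix such embeddings. In each $\hat\beta'_x$, select the maximal stretches of letters that the embedding misses.

Each stretch corresponds to an interval with endpoints in $D_x$, and these endpoints carry the same state. For a stretch between two embedded letters, this holds because consecutive letters of $\hat\beta_x$ agree on their common state. For a stretch that reaches one or both ends of $\hat\beta'_x$, we also use that the end states belong to the shape. At least one stretch is selected, since otherwise $S$ and $S'$ would have equally many blocks by~\eqref{eq:shape}. So we have an erasure.

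On each side, this erasure removes whole blocks of $S'$. The blocks outside the cores remain and spell the words $\gamma_i$. The blocks that remain in the core of $g_i(x_i)$ spell $g_i(\beta_{x_i})$. So the remaining blocks spell the word~\eqref{eq:shape} of $S$. This is the same word for both sides of an equation, namely the word of its track under $S$. Evaluating it in $\M$, with each letter read as it is for $S'$, shows that the two products agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \Len{} never applies, form the limit of the branch. Lemma~\ref{lem:small} or Lemma~\ref{lem:nosmall} gives a valid erasure. By Lemma~\ref{lem:erasure}, \Pump{} applies to some sequent of the branch.
\end{proof}

\subsection{Beyond Orderable Constraints}

The constraints of~\cite{rcp} contain equations $z=f(y_1,\dots,y_k)$ for general string functions. There, $f$ is \emph{forwardable} if images of products of regular languages are effectively regular. It is \emph{backwardable} if preimages of regular languages are effectively finite unions of such products.

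The Marking Algorithm of~\cite{rcp} repeatedly removes an equation in one of two situations. Either $f$ is backwardable and $z$ occurs exactly once in the remaining equations, or $f$ is forwardable and each $y_i$ occurs exactly once. A constraint is orderable if no equation is left. We can weaken this requirement.

\begin{corollary}\label{cor:orderable}
Suppose that the equations left by the Marking Algorithm use only concatenation, constants and symmetries. Then RCP, followed by the proof search with any fair strategy, decides the constraint.
\end{corollary}
\begin{proof}
In either situation, propagating the regular constraints through the equation and then dropping it gives an equisatisfiable finite disjunction~\cite[Section~4.1]{rcp}. At the end every disjunct is a word constraint. Bring it into normal form and apply Corollary~\ref{cor:decide}.
\end{proof}

This class contains all orderable constraints and all word equations with regular constraints.

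\section{Lower Bounds}\label{sec:lower}

In this section $G=\{1\}$, and the languages $a^+$ and $a^*ba^*$ are given by the automata of Section~\ref{sec:example}.

\begin{theorem}\label{thm:lower}\leavevmode
\begin{enumerate}
\item The unsatisfiable constraint $xy=yx\land x\in a^+\land y\in a^*ba^*$ has no proof without \Pump.
\item The unsatisfiable constraint
\begin{equation}\label{eq:nolen}
 yx=xxy\ \land\ xz=zxxx\ \land\ yz=zy\ \land\ y=xw\ \land\ x,y,z,w\in a^+
\end{equation}
has no proof without \Len.
\item Constraint~\eqref{eq:hard} has an infinite, unfair branch on which none of \Close, \Len{} and \Pump{} ever applies.
\end{enumerate}
All three claims remain true if \Close{} may close every sequent that RCP and Cut can refute in the system of~\cite{rcp}.
\end{theorem}

Call a sequent \emph{approximable} if, for every morphism $h$ from $\Sigma^*$ to a finite monoid, some assignment satisfies its regular constraints and satisfies its equations up to $h$. RCP and Cut cannot refute such a sequent. A refutation mentions finitely many regular languages, so one morphism $h$ recognizes them all. Each of their rules passes an assignment of this kind from its conclusion to one of its premises, and at a closed leaf this is impossible. Our \Close{} does not apply either, since pieces linked by unit equations have the same image under $h$.

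Below, every piece is constrained to $a^+$ or to $a^*ba^*$. Given $h$, we choose $e\ge1$ with $h(a^e)$ idempotent and assign $a^e$ or $a^eba^e$, respectively.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) The constraint is unsatisfiable, as the position of $b$ shows. Consider the following invariant. One piece $z$ is constrained to $a^*ba^*$, and all others to $a^+$. The two sides of each equation have equally many pieces. The piece $z$ occurs in just one equation, at some position $j+1$ on the left and at position $j$ on the right. The root satisfies the invariant. A sequent that satisfies it is approximable, and giving all pieces length $1$ is a length solution.

Every split has a premise that satisfies the invariant. If the chosen boundary comes just before the left $z$, place it inside the right $z$, replacing $z$ by $y'z$ with state $q_0$. If it comes just after the right $z$, place it inside the left $z$, replacing $z$ by $zy'$ with state $q_1$. In all other cases, align it with the boundary at the same position on the other side. So every finite tree has a leaf that neither \Close{} nor \Len{} can close.

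\smallskip
(2) The first equation forces $|x|=0$, so~\eqref{eq:nolen} is unsatisfiable. We solve the equations in an ordered group instead. Let $H$ consist of the pairs $(\alpha,\beta)$ with $\alpha=2^i3^{-j}$ for $i,j\in\mathbb Z$ and $\beta\in\mathbb Q$, under the product
\[
 (\alpha,\beta)(\alpha',\beta')=(\alpha\alpha',\ \beta+\alpha\beta').
\]
Order $H$ lexicographically by $(i,j,\beta)$. This total order is invariant under multiplication on both sides. Call an element positive if it exceeds the identity $(1,0)$. The equations of~\eqref{eq:nolen} have the positive solution
\[
 x=(1,1),\qquad y=(2,0),\qquad z=(1/3,0),\qquad w=(2,-1).
\]
No other positive solution $x',y',z',w'$ lies below it in every component. Indeed, $x'=(1,\mu)$ with $0<\mu\le1$. The first two equations then give $y'=(2,\beta)$ and $z'=(1/3,\gamma)$, and we must have $\beta,\gamma\le0$. The third gives $\tfrac23\beta+\gamma=0$, so $\beta=\gamma=0$. The fourth gives $w'=(2,-\mu)$, and $w'\le w$ forces $\mu=1$.

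Our invariant is that all pieces are constrained to $a^+$ and have positive values in $H$ that satisfy the equations and induce this solution. Consider a split of $u'u''=v$. The values of the prefixes of $v$ increase strictly from the identity to the value of $v$, and the value of $u'$ lies strictly between these extremes. So either $u'$ has the value of a non-empty proper prefix of $v$, or $v'<u'<v's$ for some prefix $v's$ of $v$ with last piece $s$. In the second case, divide $s$ into the positive elements $v'^{-1}u'$ and $u'^{-1}v's$, with state $p_1$. In both cases some premise satisfies the invariant.

These sequents are approximable. Suppose that \Pump{} applied to one of them. The words $\theta(x),\dots,\theta(w)$ are non-empty, because $p_0\neq p_1$. Their values would form a positive solution below ours, and strictly below it in some component. This is impossible.

\smallskip
(3) We follow the branch on which Nielsen's transformation repeatedly removes $x$ from the front of $y$, as in the lower bound of~\cite{rcp}. Its $k$th sequent has $\sigma(x)=x$ and $\sigma(y)=y_1\cdots y_kz$, where each $y_i$ is a loop at $q_0$. With $y_0=x$, its equations are
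\[
 y_{i-1}=y_i\quad(1\le i\le k),\qquad
 y_kz\,x\,y_1\cdots y_kz\ =\ z\,x\,y_1\cdots y_kz\,x .
\]
The next sequent arises by placing the end of the leading $y_k$ inside the leading $z$. All these sequents are approximable, and giving all pieces length $1$ is a length solution.

Identify every $y_i$ with $x$. This maps the congruence of the $k$th sequent into the one generated by $xzx^{k+1}z=zx^{k+1}zx$. An application of \Pump{} would make $x^{j+1}zx^{j+1}z$ congruent to $x^jzx^{j+1}zx$ for some $j<k$. But the first word does not contain $zx^{k+1}z$, so it is congruent only to itself. The branch is unfair by Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
There is also an obstacle to admitting renamings that are not bijective. If a letter-to-letter map $f$ identifies $a$ and $b$, then $f(x)=f(y)$ expresses $|x|=|y|$ on $\{a,b\}^*$. Together with concatenation, this expresses all linear length constraints. Word equations with length constraints over two letters have recently been announced to be undecidable; see the preprint~\cite{ms}, which credits the result to Li and to Gambhir. Since satisfiability is recursively enumerable, that result rules out any effective, sound and complete calculus once such an $f$ is allowed without restriction. None of our proofs depends on it.
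\end{remark}

\section{Related Work}\label{sec:related}

\paragraph{Theoretical Foundations.}
Makanin's algorithm~\cite{makanin}, extended to regular constraints by Schulz~\cite{schulz}, already combines case analysis, length consistency and properties of shortest solutions. It needs a specific transformation of generalized equations and a bound on the exponent of periodicity. Plandowski~\cite{plandowski} and Je\.z~\cite{jez} obtain polynomial space by compression. Equations with involution are treated in~\cite{dgh}, and twisted equations in~\cite{dg,de}. The compression-based methods provide complexity bounds, which ours does not.

The overall design of our procedure is that of Dahmani and Guirardel~\cite{dg}. They enumerate a tree of partial alignments, called prelaminations, and reject those that cannot come from a shortest solution. Their grounds for rejection include the absence of an invariant measure, an excessive exponent of periodicity, and a shortening sequence of moves. Termination follows from the Rips classification applied to infinite branches. We replace the last two tests by \Pump, and our proof does not use the classification. Sela~\cite{sela} also studies word equations through limits and shortening.

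Several steps of our proof adapt known ideas. Lemma~\ref{lem:minimal} is a version, for lengths, of the observation of Plandowski and Rytter that every factor of a shortest solution has an occurrence touching a variable boundary~\cite{pr}. The system~\eqref{eq:balance} is a local counterpart of the linear systems used to bound the exponent of periodicity~\cite{kp}. The sets $O(c,r)$ resemble Plandowski's factorization by critical words~\cite{plandowski}. Lemma~\ref{lem:sparse} parallels the finiteness of orbits in trimmed systems of isometries, due to Gaboriau, Levitt and Paulin~\cite{glp}.

\paragraph{String Solvers.}
Splitting with automata and length reasoning underlies the procedures for acyclic and chain-free constraints~\cite{norn,chainfree}, and splitting is central to the calculus of Liang et al.~\cite{liang}. Le~\cite{le} uses cyclic proofs for fragments of string logic. \Pump{} can be read as a cyclic link that always returns to the root. Przybocki and Barrett~\cite{pb} partially characterize when Nielsen transformations terminate in the presence of length information. Eisenhofer et al.~\cite{zipt} add equality decomposition, power terms and generalized Parikh images, without a guarantee of termination on unsatisfiable inputs. Our starting point is~\cite{rcp}, and parts (1) and (3) of Theorem~\ref{thm:lower} build on its lower bound.

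\section{Conclusion and Future Work}\label{sec:conclusion}

Splitting with regular constraint propagation and a length check becomes a decision procedure for word equations with regular constraints once it is fair and discards branches from which loops can be erased. The same holds with reversal and bijective renamings. The Cut rule, whose automation is left open in~\cite{rcp}, is not needed for completeness in this setting.

Two questions remain. The first is quantitative. Our proof uses an ultrafilter and Higman's lemma, and we do not know whether refutations of elementary size always exist. The second is practical. Lemma~\ref{lem:effective} finds applications of \Pump{} by exhaustive search, and a solver would need good heuristics for choosing the loops. A proposed application is easy to certify, by listing the loops and the rewriting steps that verify the equations.

\end{document}
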